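\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Hypothesis $(\mathrm{H}_q)$}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Hy}[1]{$(\mathrm{H}_{#1})$}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{det}
\DeclareMathOperator{\rank}{rank}

\title{Convergence of discretised operator determinants:\\
a short proof under a corrected hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
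Let $K$ be an integral operator in the $p$th Schatten--von Neumann class of
$L^2(a,b)$, and let $K_N$ be approximations of Nystr\"om type converging
strongly to $K$ on $C[a,b]$. Karambal asserted that collective compactness
of the $K_N$ forces locally uniform convergence of the $p$-modified Fredholm
determinants. We give a short proof of this convergence, for every integer
$p\ge1$, when the $K_N$ map the unit balls of discrete $L^p$ norms into one
compact subset of $C[a,b]$. The exponent is sharp: with any larger one, and
in particular with the usual maximum norm, the assertion is false for every
$p$. For the maximum norm, the same proof gives a necessary and sufficient
condition for convergence.
\end{abstract}

\section{Introduction}
Consider, on $\HH=L^2(a,b)$ with $[a,b]$ a bounded interval, an operator
\[
Ku(x)=\int_a^b k(x,y)u(y)\,\mathrm{d}y
\]
in the Schatten--von Neumann class $\JJ_p$, where $p\ge1$ is an integer. A
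method of Nystr\"om type replaces it by
\begin{equation}\label{KN}
K_Nu(x)=\sum_{j=1}^N c_j(x)u(y_j),\qquad u\in C=C[a,b],
\end{equation}
where the distinct nodes $y_j\in[a,b]$ and the functions $c_j\in C$ depend
on $N$. With $A_N=(c_j(y_i))_{i,j=1}^N$, the question is whether
\begin{equation}\label{conv}
d_{Np}(z):=\Det_p(I+zA_N)\longrightarrow d_p(z):=\Det_p(I+zK)
\end{equation}
uniformly on bounded sets. For continuous kernels and Fredholm's original
determinant, convergence was proved by Hilbert \cite{Hi} for the rectangular
rule, and by Bornemann \cite[Theorem~6.1]{Bo} for every convergent
quadrature rule. Gallo, Zweck and Latushkin \cite{GZL} extended Bornemann's
analysis to matrix-valued kernels on the line. Karambal
\cite[Theorem~3.3]{Ka} allowed kernels that are singular on the diagonal,
discretised by product integration. He stated that \eqref{conv} holds for
every $p$ if $\{K_N\}$ is collectively compact in Anselone's sense
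\cite{An}, strong convergence being part of the assumption.

That statement needs a correction. Collective compactness asks that the
images of a unit ball lie in one compact set, which in \cite{Ka} is a subset
of $C$. The ball is defined there by the norm of $\HH$, for which
\eqref{KN} is not bounded, and is then used as if it were the ball of the
maximum norm. The choice of norm decides the matter. If the ball is that of
a discrete $L^q$ norm on the nodes, then \emph{the statement is true for
$q\le p$} (Theorem~\ref{main}) \emph{and false for $q>p$}
(Theorem~\ref{counter}). So with the discrete Hilbert norm it is true for
all $p\ge2$ and false for $p=1$. With the maximum norm it is false for every
$p$ and admits no proof; Corollary~\ref{exact} says exactly when its
conclusion holds. The argument of \cite{Ka} breaks down at its equation
(3.15), where all $N$ eigenvalues of $K_N$ are treated as comparable in size
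to the corresponding eigenvalues of $K$.

Our proof dispenses with the approximation theory of eigenvalues on which
\cite{Ka} relies, and with the expansions in minors used in \cite{Bo,GZL}.
We split off from $K_N$ a part of fixed finite rank. This part contributes
matrices of fixed size, whose entries converge. The remainder contributes a
factor close to $1$, by the inequality of arithmetic and geometric means.

The splitting is Schmidt's classical device \cite{Sc}, and
Lemma~\ref{split} is an elementary case of the product formula for modified
determinants (cf.~\cite{Br}). Lemma~\ref{cycle} is proved in the manner of
Young's convolution inequality. For $n\ge2$ it also follows from the
eigenvalue estimate for summing operators in \cite{JKMR}, which we do not
need. Our treatment of product integration is modelled on that of Sloan
\cite{Sl}, and the counterexample is of the familiar gliding hump type.

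Section~2 recalls the determinants and proves the two lemmas. Section~3
proves the convergence theorem. Section~4 checks its hypothesis for concrete
schemes and gives the counterexample.

\section{The modified determinants}
If $T$ has finite rank, then $\tr T$ and $\det(I+T)$ can be computed on any
finite-dimensional space $V$ containing its range. We write $\tr_V$ and
$\Det_V$ to display this space. For such $T$,
\begin{equation}\label{def}
\Det_p(I+zT)=\det(I+zT)
\exp\Bigl(\sum_{n=1}^{p-1}\frac{(-z)^n}{n}\tr T^n\Bigr).
\end{equation}
We use the following textbook facts \cite{GGK,Si}. The class $\JJ_p$ is a
normed ideal in which the operators of finite rank are dense. Its norm
dominates the operator norm, and $\abs{\tr T^n}\le\norm{T}_{\JJ_p}^n$ for
$n\ge p$. The determinant on $\JJ_p$ is the continuous extension of
\eqref{def}, and is entire in $z$. Finally, for $T$ of finite rank or in
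$\JJ_p$, Plemelj's formula
\begin{equation}\label{plemelj}
\Det_p(I+zT)=\exp\Bigl(-\sum_{n\ge p}\frac{(-z)^n}{n}\tr T^n\Bigr)
\end{equation}
holds for small $z$, and hence in the open disc of convergence of the series.

\begin{lem}\label{split}
Let $T$ and $Q$ be bounded operators, both on $C$ or both on $\HH$. Suppose
that $T$ has finite rank or is in $\JJ_p$, and that $Q$ has
finite-dimensional range $V$. Put $R=T-QT$. If $I+zR$ is invertible, then
$\Det_p(I+zT)=\Det_p(I+zR)\,\Phi_T(z)$, where
\[
\Phi_T(z)=\Det_V\bigl(I+zQT(I+zR)^{-1}\bigr)
\exp\Bigl(\sum_{0\le s<n<p}\frac{(-z)^n}{n}\tr_V(QTR^{n-1-s}T^s)\Bigr).
\]
\end{lem}
\begin{proof}
For $T$ of finite rank, substitute in \eqref{def} the identities
\begin{align*}
I+zT&=\bigl(I+zQT(I+zR)^{-1}\bigr)(I+zR),\\
T^n&=R^n+\sum_{s=0}^{n-1}T^s(QT)R^{n-1-s},
\end{align*}
and use cyclicity of the trace. For $T\in\JJ_p$, approximate by operators of
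finite rank; both sides are continuous at $T$.
\end{proof}

Given weights $\mu_1,\dots,\mu_N>0$ of sum $1$ and $v\in\mathbb{C}^N$, put
\[
\norm{v}_{N,q}=\Bigl(\sum_j\mu_j\abs{v_j}^q\Bigr)^{1/q}
\quad(1\le q<\infty),\qquad \norm{v}_{N,\infty}=\max_j\abs{v_j}.
\]
These norms increase with $q$. We write $q'$ for the conjugate exponent.

\begin{lem}\label{cycle}
Let $\ep>0$. If an $N\times N$ matrix $B$ satisfies
$\norm{Bv}_{N,\infty}\le\ep\norm{v}_{N,p}$ for all $v$, then
$\abs{\tr B^n}\le\ep^n$ for every integer $n\ge p$.
\end{lem}
\begin{proof}
The assumption persists with $n$ in place of $p$. Write
$\abs{B_{ij}}=\ep\,b_{ij}\mu_j$. If $n=1$, then $b_{ij}\le1$ and the claim
is clear. If $n\ge2$, duality gives
\begin{equation}\label{rows}
\sum_j b_{ij}^{n'}\mu_j\le1\qquad\text{for every }i.
\end{equation}
Draw $i_1,\dots,i_n$ independently with law $\mu$, and put $i_{n+1}=i_1$ and
$\xi_s=b_{i_si_{s+1}}$. Then
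$\abs{\tr B^n}\le\ep^n\,\mathbb{E}(\xi_1\cdots\xi_n)$, and
\[
\xi_1\cdots\xi_n=\prod_{t=1}^n\Bigl(\prod_{s\ne t}\xi_s^{n'}\Bigr)^{1/n}
\le\frac1n\sum_{t=1}^n\prod_{s\ne t}\xi_s^{n'}.
\]
Omitting $\xi_t$ opens the cycle of indices into a path ending at $i_t$.
Summing over the indices one at a time from that end, by \eqref{rows}, shows
that each product on the right has expectation at most $1$.
\end{proof}

\section{Convergence analysis}
Let $K_N$ be given by \eqref{KN}. Composing the maps $u\mapsto(u(y_j))_j$
and $v\mapsto\sum_jv_jc_j$ in the two possible orders gives $K_N$ and $A_N$.
Hence $K_N$ and $A_N$ have the same traces of powers and the same
determinants. For $u\in C$, let $\norm{u}_{N,q}$ be the norm of the vector
$(u(y_j))_j$; the weights may depend on $N$.

\begin{hyp}
For every $u\in C$ we have $K_Nu\to Ku$ uniformly, and for some choice of
weights the set
\[
\{K_Nu:\ N\ge1,\ u\in C,\ \norm{u}_{N,q}\le1\}
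\]
is relatively compact in $C$, that is, bounded and equicontinuous.
\end{hyp}

The hypothesis weakens as $q$ grows. The case \Hy{\infty} is exactly
Anselone's set of conditions, A1--A3 in \cite{Ka}, on the space $C$.

\begin{thm}\label{main}
Let $p\ge1$ be an integer, let $K\in\JJ_p$, and assume \Hy{p}. Then
$d_{Np}\to d_p$ uniformly on bounded subsets of $\mathbb{C}$.
\end{thm}
\begin{proof}
\emph{The splitting.} Let $e_0,\dots,e_m$ be the piecewise linear hat
functions for the partition of $[a,b]$ into $m$ equal parts, and put
\[
Q_mf=\sum_{i=0}^m\frac{\int e_if}{\int e_i}\,e_i .
\]
The kernel of $Q_m$ is nonnegative and symmetric, has integral $1$ in each
variable, and vanishes for $\abs{x-y}\ge2(b-a)/m$. So $Q_m$ is a contraction
on $C$ and on $\HH$, and $\norm{f-Q_mf}_\infty\to0$ uniformly over any
equicontinuous set. By density, $Q_m\to I$ strongly on $\HH$. Hence
$\norm{T-Q_mT}_{\JJ_p}\to0$ for $T$ of finite rank and, by density again,
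for $T=K$.

Fix $M>0$ and $0<\ep\le1/(2M)$, and let $\abs{z}\le M$. By the above and
\Hy{p}, we can fix $Q=Q_m$ so that $R=K-QK$ and $R_N=K_N-QK_N$ satisfy
\begin{equation}\label{small}
\norm{R}_{\JJ_p}\le\ep,\qquad
\norm{R_Nu}_\infty\le\ep\norm{u}_{N,p}\le\ep\norm{u}_\infty
\quad(N\ge1,\ u\in C).
\end{equation}

\emph{The part of finite rank.} On $C$, the operators $K_N$ and $R_N$ are
uniformly bounded and tend strongly to $K$ and $R$, so their products
converge strongly too. Since $\abs{z}\ep\le1/2$, the Neumann series gives
$(I+zR_N)^{-1}v\to(I+zR)^{-1}v$ for each $v\in C$, uniformly in $z$. It also
shows that the limit is the same whether the inverse is taken in $C$ or in
$\HH$. Letting $v$ run through a basis of the range $V$ of $Q$, we see that
all the matrices in Lemma~\ref{split} converge. Thus $\Phi_{K_N}\to\Phi_K$
uniformly for $\abs{z}\le M$.

\emph{The remainder.} The operator $R_N$ has the form \eqref{KN}, with
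$c_j-Qc_j$ in place of $c_j$. By \eqref{small}, Lemma~\ref{cycle} applies to
its matrix, and so
\begin{equation}\label{traces}
\abs{\tr R_N^n}\le\ep^n\qquad(n\ge p).
\end{equation}
The same bound holds for $R$. By \eqref{plemelj},
\[
\Det_p(I+zR_N)=e^{\rho_N(z)}\Det_p(I+zR),\qquad
\abs{\rho_N(z)}\le2\sum_{n\ge1}(M\ep)^n\le4M\ep .
\]

Lemma~\ref{split} now gives $d_{Np}=e^{\rho_N}(d_p+o(1))$, uniformly for
$\abs{z}\le M$. Therefore
\[
\limsup_{N\to\infty}\max_{\abs{z}\le M}\abs{d_{Np}(z)-d_p(z)}
\le(e^{4M\ep}-1)\max_{\abs{z}\le M}\abs{d_p(z)},
\]
and we let $\ep\to0$.
\end{proof}

The next two statements describe what remains true under weaker hypotheses.

\begin{cor}\label{finite}
Let $K\in\JJ_p$ and assume \Hy{q} for an integer $q>p$. Then \eqref{conv}
holds uniformly on bounded sets if and only if $\tr A_N^n\to\tr K^n$ for
$p\le n<q$.
\end{cor}
\begin{proof}
As $K\in\JJ_q$, Theorem~\ref{main} gives $d_{Nq}\to d_q$. By
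\eqref{plemelj} and analytic continuation,
$d_p(z)=d_q(z)\exp(-\sum_{n=p}^{q-1}(-z)^n\tr K^n/n)$, and likewise for
$A_N$. This proves sufficiency. Conversely, uniform convergence near $0$
implies convergence of the Taylor coefficients of $\log d_{Np}$.
\end{proof}

\begin{cor}\label{exact}
Let $K\in\JJ_p$ and assume only \Hy{\infty}. Then \eqref{conv} holds
uniformly on bounded sets if and only if, with $Q_m$ as above,
\begin{equation}\label{crit}
\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \sup_{n\ge p}\
\abs{\tr(K_N-Q_mK_N)^n}^{1/n}=0 .
\end{equation}
\end{cor}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{main}. For all large $m$
we still have $\norm{R}_{\JJ_p}\le\ep$ and
$\norm{R_Nu}_\infty\le\ep\norm{u}_\infty$, and hence $\Phi_{K_N}\to\Phi_K$.
If \eqref{crit} holds, then so does \eqref{traces} for large $m$ and then
large $N$, and the proof ends as before.

Conversely, assume \eqref{conv}. Choose $M$ so that $d_p$ has no zero on
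$\abs{z}=M$, put $\ep=1/(2M)$, and take any large $m$. Then
\[
\Det_p(I+zR_N)=d_{Np}(z)/\Phi_{K_N}(z)\longrightarrow\Det_p(I+zR)
\]
uniformly on this circle. By the maximum principle these determinants
converge uniformly on the disc. Their logarithms, given by \eqref{plemelj},
are analytic for $\abs{z}<2M$ and vanish at $0$, so they also converge
uniformly on the disc. The limit has modulus at most $\log2<1$. For large
$N$, Cauchy's estimate gives $\abs{\tr R_N^n}\le nM^{-n}\le(2/M)^n$ for all
$n\ge p$. Since $M$ can be arbitrarily large, \eqref{crit} follows.
\end{proof}

\begin{rem}
Projection methods are also mentioned in \cite{Ka}. If $P_N$ are orthogonal
projections of rank $N$ tending strongly to $I$, then $P_NKP_N\to K$ in
$\JJ_p$, and the determinants converge by continuity
(cf.~\cite[Section~5]{Bo}). Convergence in operator norm is not enough: for
$K=0$, the operators $N^{-1/p}P_N$ tend to $K$, but their $p$th powers have
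trace $1$.
\end{rem}

\section{Results for numerical schemes}
The scheme of \cite{Ka} is product integration. One writes $k=gh$ with $h$
continuous on $[a,b]^2$, and sets
\begin{equation}\label{product}
K_Nu(x)=\int_a^b g_x(y)\,L_N(h_xu)(y)\,\mathrm{d}y .
\end{equation}
Here $g_x=g(x,\cdot)$, $h_x=h(x,\cdot)$, and $L_Nf$ is the polynomial of
degree less than $N$ that interpolates $f$ at the nodes. Hypothesis~3.1 of
\cite{Ka} says that $x\mapsto g_x$ is continuous into $L^1$. To obtain
\Hy{q} we replace $L^1$ by $L^{q'}$, and use nodes for which
\begin{equation}\label{MZ}
\norm{L_Nu}_{L^q}\le\Gamma\norm{u}_{N,q}\qquad(N\ge1,\ u\in C)
\end{equation}
with a constant $\Gamma$.

\begin{prop}\label{check}
Let $1<q<\infty$. If \eqref{MZ} holds and $x\mapsto g_x$ is continuous into
$L^{q'}$, then the operators \eqref{product} satisfy \Hy{q}. Condition
\eqref{MZ} holds at the Gauss--Legendre points for $q=2$, and at the
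Chebyshev points for every $1<q<\infty$.
\end{prop}
\begin{proof}
If $\norm{u}_{N,q}\le1$, H\"older's inequality gives
$\abs{K_Nu(x)}\le\Gamma\norm{g_x}_{L^{q'}}\norm{h}_\infty$ and
\[
\abs{K_Nu(x)-K_Nu(t)}\le\Gamma\bigl(\norm{g_x-g_t}_{L^{q'}}\norm{h}_\infty
+\norm{g_t}_{L^{q'}}\norm{h_x-h_t}_\infty\bigr).
\]
This proves boundedness and equicontinuity. By \eqref{MZ} and the density of
polynomials, $L_Nf\to f$ in $L^q$ for all $f\in C$. So $K_Nu\to Ku$
pointwise, and uniformly by equicontinuity.

At the Gauss--Legendre points, take the normalised Gauss weights; the rule
integrates $\abs{L_Nu}^2$ exactly.

At the Chebyshev points $y_j=\cos\theta_j$ of $[-1,1]$, where
$\theta_j=(2j-1)\pi/(2N)$, take $\mu_j=1/N$. Then \eqref{MZ} is the
Marcinkiewicz--Zygmund inequality, whose proof we recall from
\cite[Chapter~X, \S7]{Zy}. Give the circle measure $1$, and let
$\langle\cdot\rangle$ be the average over $\theta_1,\dots,\theta_{2N}$. It
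equals the integral for trigonometric polynomials of degree less than $2N$.
Let $f$ have norm $1$ in $L^{q'}$ of the circle, and let $U$ be its Fourier
sum of degree $N-1$. By the theorem of M.~Riesz, $\norm{U}_{L^{q'}}\le c$,
with $c$ depending only on $q$. If $F_n$ is the Fej\'er kernel of degree
$n-1$, then $U=U*(2F_{2N}-F_N)$ and $\abs{U*F_n}^{q'}\le\abs{U}^{q'}*F_n$.
Hence $\langle\abs{U}^{q'}\rangle^{1/q'}\le3c$. For
$P(\theta)=L_Nu(\cos\theta)$ we get
$\abs{\int Pf}=\abs{\int PU}=\abs{\langle PU\rangle}\le3c\norm{u}_{N,q}$.
Duality and the substitution $y=\cos\theta$ give \eqref{MZ}.
\end{proof}

\begin{exmp}
Let $k$ be continuous and $c_j(x)=\omega_jk(x,y_j)$, where the quadrature
rule with weights $\omega_j$ converges for all continuous functions. By the
Banach--Steinhaus theorem, $W=\sup_N\sum_j\abs{\omega_j}$ is finite. With
$\mu_j$ proportional to $\abs{\omega_j}+1/N$, we have
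$\norm{K_Nu}_\infty\le(W+1)\norm{k}_\infty\norm{u}_{N,1}$ and
\[
\abs{K_Nu(x)-K_Nu(t)}\le(W+1)\norm{k_x-k_t}_\infty\norm{u}_{N,1}.
\]
As above, \Hy{1} follows. So \eqref{conv} holds for all $p\ge2$, and for
$p=1$ if $K\in\JJ_1$. The latter is the trace class case of
\cite[Theorem~6.1]{Bo}.
\end{exmp}

\begin{exmp}
Let $k=\mathbf{1}_{y\le x}\,h_1+\mathbf{1}_{y>x}\,h_2$, with $h_1$ and $h_2$
continuous on $[a,b]^2$. Apply \eqref{product} to each term, at the
Gauss--Legendre points or, as in \cite{KKR}, at the Chebyshev points. Both
indicators depend continuously on $x$ in $L^2$. Hence \Hy{2} holds for each
term and for the sum, and \eqref{conv} holds for all $p\ge2$. If in addition
$h_1=h_2$ on the diagonal and $K\in\JJ_1$, put $f(y)=k(y,y)$. Then
\[
\tr A_N=\int_a^bL_Nf\longrightarrow\int_a^bf=\tr K,
\]
by the trace formula for trace class operators with continuous kernels
\cite[Chapter~IV, Theorem~8.1]{GGK}. Corollary~\ref{finite} then gives
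\eqref{conv} for $p=1$. The kernels of Examples 1--3 of \cite{Ka} have the
form considered here.
\end{exmp}

\begin{exmp}
Let $g(x,y)=\abs{x-y}^{-\alpha}$ with $0<\alpha<1$, and use \eqref{product}
at the Chebyshev points. If $p>1/(1-\alpha)$, then $\alpha p'<1$, so
$x\mapsto g_x$ is continuous into $L^{p'}$. Hence \eqref{conv} holds for
every such integer $p$ with $K\in\JJ_p$. The kernel of Example~4 of
\cite{Ka} has $h=1$, $\alpha=1/2$ and $p=3$.
\end{exmp}

The last example shows that the exponent in Theorem~\ref{main} cannot be
increased. It satisfies Hypothesis~3.1 of \cite{Ka} and conditions A1--A3 on
$C$, so it disproves \cite[Theorem~3.3]{Ka} under those assumptions.

\begin{thm}\label{counter}
Let $p\ge1$ be an integer and $p<q<\infty$. There is a symmetric kernel
$k\ge0$ on $[-1,1]^2$, continuous except at $(0,0)$, such that $K\in\JJ_1$,
the map $x\mapsto k_x$ is continuous into $L^{q'}$, and the following holds.
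The operators \eqref{product} at the Chebyshev points, with $g=k$ and $h=1$,
satisfy \Hy{q} and hence \Hy{\infty}, but the sequence $(d_{Np})_N$ is not
uniformly bounded on any disc centred at $0$.
\end{thm}
\begin{proof}
For a kernel $\kappa$, put $[\kappa]=\sup_x\norm{\kappa(x,\cdot)}_{L^{q'}}$.
Its matrix $A_N(\kappa)$ acts by
$(A_N(\kappa)v)_i=\int\kappa(y_i,y)P_v(y)\,\mathrm{d}y$, where $P_v$ is the
polynomial of degree less than $N$ with nodal values $v$. We use the matrix
norm induced by $\norm{\cdot}_{N,\infty}$. By \eqref{MZ},
\begin{equation}\label{bound}
\norm{A_N(\kappa)}\le\Gamma[\kappa].
\end{equation}

\emph{One block.} Fix $\beta$ with $1/q<\beta<1/p$, and put
$\gamma=(\beta-1/q)/2$. For large $N$ let
\[
\delta=1/\log N,\qquad\eta=\delta^3/N,\qquad\sigma=2^{-N},\qquad
J=\{j:\delta\le y_j\le2\delta\}.
\]
Near $0$ the spacing of the nodes is asymptotic to $\pi/N$, so
$\abs{J}\sim N\delta/\pi$. With $\tau(t)=\max(1-\abs{t},0)$, define
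\[
\kappa_N(x,y)=\frac{N^{-\beta}}{\eta}\sum_{j\in J}
\tau\Bigl(\frac{x-y_j}{\sigma}\Bigr)\tau\Bigl(\frac{y-y_j}{\eta}\Bigr),
\qquad\kappa_N^*(x,y)=\kappa_N(y,x).
\]
Both kernels are continuous and supported in $[\delta/2,3\delta]^2$. Their
operators have rank at most $N$ and trace norm at most
$N(\sigma/\eta)^{1/2}$. For fixed $x$, or for fixed $y$, at most one term of
the sum is nonzero. Hence, for large $N$,
\begin{equation}\label{blocks}
[\kappa_N]\le N^{-\beta}\eta^{-1/q}\le N^{-\gamma},\qquad
[\kappa_N^*]\le N^{-\beta}\eta^{-1}\sigma^{1/q'}\le N^{-\beta}\delta^2 .
\end{equation}

The $i$th entry of $N^\beta A_N(\kappa_N)v$ is zero if $i\notin J$, and is
an average of $P_v$ over $\abs{y-y_i}\le\eta$ if $i\in J$. The classical
bound for the Lebesgue constant of the Chebyshev points is
$\norm{P_v}_\infty\le(1+\frac2\pi\log N)\norm{v}_{N,\infty}$ \cite{Ri}.
Bernstein's inequality \cite{Zy} gives $\abs{P_v'}\le2N\norm{P_v}_\infty$ on
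$[-\frac12,\frac12]$. If $D$ is the diagonal projection onto the coordinates
in $J$, it follows that
\begin{equation}\label{near}
\norm{N^\beta A_N(\kappa_N)-D}=O(\eta N\log N)=O(\delta^2).
\end{equation}

\emph{The kernel.} Take $N_1$ large and $N_{l+1}=2^{N_l}$, and put
\[
k=\sum_{l\ge1}(\kappa_{N_l}+\kappa_{N_l}^*).
\]
The terms are supported in disjoint squares shrinking to $(0,0)$, so $k$ is
continuous elsewhere. The series converges absolutely in trace norm and in
the norm $[\,\cdot\,]$. Thus $K\in\JJ_1$, the map $x\mapsto k_x$ is
continuous into $L^{q'}$, and Proposition~\ref{check} gives \Hy{q}.

\emph{The traces.} Let $N=N_m$ with $m\to\infty$, and let $E$ be the
contribution to $A_N=A_N(k)$ of the terms with $l<m$. Then
$\rank E\le2\sum_{l<m}N_l=O(\log N)$, and the norms of $A_N$ and $E$ are
bounded, by \eqref{bound}. The terms with $l>m$ contribute a matrix of norm
$O(2^{-\gamma N})$. Together with \eqref{bound}--\eqref{near}, this gives
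\[
\norm{N^\beta(A_N-E)-D}=O(\delta^2).
\]
Every matrix $B$ satisfies $\abs{\tr B}\le\norm{B}\rank B$. Therefore
$\tr(A_N-E)^p=N^{-\beta p}(\abs{J}+O(N\delta^2))$. The difference
$A_N^p-(A_N-E)^p$ has bounded norm and rank at most $p\rank E$, so its trace
is $O(\log N)$. Altogether,
\[
\tr A_N^p\sim\frac{N^{1-\beta p}}{\pi\log N}\longrightarrow\infty
\qquad(N=N_m).
\]
By \eqref{plemelj}, the coefficient of $z^p$ in $d_{Np}$ is
$(-1)^{p+1}\tr A_N^p/p$. Cauchy's estimate completes the proof.
\end{proof}

\begin{rem}
Measuring compactness in $\HH$ instead of $C$ does not rescue the statement.
In this example $K_N=KL_N$, and $K$ is compact on $\HH$. By \eqref{MZ} with
exponent $2$, the set $\{K_Nu:N\ge1,\ \norm{u}_{N,2}\le1\}$ is therefore
relatively compact in $\HH$ as well.
\end{rem}

\section{Conclusion}
For $K\in\JJ_p$, convergence of the $p$-modified determinants under \Hy{p}
follows from a splitting of fixed finite rank and an elementary trace
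inequality. No hypothesis \Hy{q} with $q>p$ is sufficient, even for a
symmetric trace class kernel with a single point of discontinuity. Under
ordinary collective compactness and strong convergence on $C[a,b]$, the
missing condition is exactly \eqref{crit}. We have not considered the rates
of convergence stated in \cite{Ka}.

\end{document}
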